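\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bits}{\{\pm1\}}

\title{A Conditional Computational Gap for Privately Answering\\ Workloads of Constant-Order Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given an exact optimizer, the projection mechanism answers any workload of marginals on $d$ binary attributes to small constant average error from $O(\sqrt d)$ records, at fixed privacy parameters. For $2$-way marginals a relaxed projection does the same in polynomial time. We show, under average-case hardness assumptions, that this does not extend to all constant orders. Our lower bounds let the mechanism read the workload, run in time $\poly(d^k)$ for order $k$, and produce output of any form.

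Assuming near-exponential hardness of noisy $3$-XOR, the Gaussian mechanism is optimal up to a constant factor among efficient mechanisms with concentrated differential privacy, for worst-case workloads of $d(\log d)^{c}$ $4$-way marginals. Here $c>0$ is a constant. The same holds for $3$-way marginals under a new variant of the assumption. For $(\epsilon,\delta)$-differential privacy we obtain a gap at a larger constant order, assuming local pseudorandom generators with polynomial stretch and security $2^{\lambda^\beta}$ for some $\beta>1/2$. The gaps in sample complexity are fractional powers of $\log d$, and they hold for both average and maximum error.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The standard benchmark for private query release gives an algorithm a dataset of $n$ records with $d$ attributes and a list of $m$ marginal queries. Each query involves a small number $k$ of attributes. Independent Gaussian noise gives useful answers once $n$ is of order $\sqrt m$. The projection mechanism \cite{NTZ} replaces the noisy answers with the nearest answers that some dataset could have produced, and it reaches constant average error once $n$ is of order $\sqrt d$. Its drawback is that the projection is a hard optimization problem.

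One response is to project onto a larger and more tractable set. Dwork, Nikolov and Talwar \cite{DNT} use a semidefinite relaxation. It needs $O(d^{\lceil k/2\rceil/2})$ records for any workload, which is optimal for $k=2$. Aydore et al.\ \cite{RAP} use a differentiable relaxation together with adaptive query selection. Their Relaxed Adaptive Projection (RAP) mechanism performs well on workloads of $3$-way and $5$-way marginals. Its one-round version inherits the guarantee of the projection mechanism, up to terms depending on $k$ and the size of the relaxed dataset, if the optimizer finds an exact minimum. Can some relaxation, optimizer or adaptive schedule achieve that guarantee in polynomial time?

The known hardness results do not answer this. Those for low-order marginals restrict the output to synthetic data or certain relaxations of it \cite{UV}. They already apply at $k=2$, where a suitable relaxation avoids them. Those that allow arbitrary output use queries that run a decryption algorithm \cite{DNRRV,Ullman,KMUZ,KMUW}. A query that reads four bits seems too weak for that purpose, and a mechanism has time to evaluate every such query. We know of no earlier computational lower bound for constant-order marginals that allows arbitrary output and time $\poly(d^k)$.

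\subsection{Our Contributions}
We give a conditional negative answer. Table~\ref{tab:results} lists the factor by which an efficient mechanism needs more records than an unrestricted one. Throughout, the workload is part of the input and the bounds are for worst-case inputs.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Privacy & Order $k$ & Assumption (Section~\ref{sec:assumptions}) & Gap at least\\
\midrule
zCDP & $k\ge4$ & noisy $(k-1)$-XOR, exponent $\theta$ & $(\log d)^{1/(1+\theta)}$\\
zCDP & $k=3$ & tagged noisy $3$-XOR, exponent $\theta$ (new) & $(\log d)^{1/(1+\theta)}$\\
pure & $k\ge6$ & noisy $(k-1)$-XOR, exponent $\theta<1$ & $(\log d)^{(1-\theta)/(1+\theta)}$\\
$(\epsilon,\delta)$ & large constant & local generator, exponent $\beta>1/2$ & $(\log d)^{1-1/(2\beta)-\gamma}$\\
\bottomrule
\end{tabular}
\caption{Gaps in sample complexity at small constant average error, up to constant factors. The $\ell$-XOR assumption is conjectured for every $\theta>2/(\ell-2)$. In the last row $\gamma>0$ is arbitrary, the order depends on $\gamma$, and $\delta\le n^{-2}$ is inverse polynomial in $d$.}
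\label{tab:results}
\end{table}

Our first result, Theorem~\ref{thm:zcdp}, concerns zero concentrated differential privacy (zCDP), which RAP and the other mechanisms just described satisfy. Under the XOR assumption, an efficient $\rho$-zCDP mechanism for $m$ $4$-way marginals has error $\Omega(\min\{1,\sqrt{m/\rho}/n\})$ for every $m$ between a constant multiple of $d$ and $d(\log d)^{2/(1+\theta)}$. This is the error of the Gaussian mechanism. In this range, therefore, efficient algorithms can recover at most a constant factor of the benefit of projection. The bound holds even for circuits of size $2^{d/\log^3d}$. Under the tagged assumption it holds at $k=3$, so that $2$ is the largest order at which the optimal sample complexity is efficiently attainable for all workloads.

Our second result, Theorem~\ref{thm:approx}, gives a gap under approximate differential privacy, assuming local pseudorandom generators. It needs a different argument, because an $(\epsilon,\delta)$-private mechanism can cheaply publish a long secret that many people share.

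Both proofs begin in the same way. We split the population into $G=O(\log d)$ groups and give each group secret keys. Each marginal table carries one encrypted fingerprint bit per group. The whole $G$-bit ciphertext is stored in the \emph{name} of one attribute of the table, so the order stays constant. Accurate answers must be correlated with the plaintext of some group. An unrestricted mechanism can get that correlation by breaking the encryption, at no cost in privacy. An efficient mechanism has to use the keys of the group, and only $n/G$ people hold them.

The gaps we prove are smaller than $\log d$, while the gap left by the algorithm of \cite{DNT} is polynomial in $d$. We do not close that distance. We also prove no gap for the fixed workload consisting of all $k$-way marginals.

\subsection{Additional Related Work}
The closest earlier result is due to Ullman \cite{Ullman}. Building on the connection with traitor tracing found in \cite{DNRRV}, he showed that answering $n^{2+o(1)}$ queries supplied as input is hard. His queries are general circuits, or depth-$6$ circuits under a stronger assumption. We take from him the idea of encrypting a fingerprinting code under separate keys, as in the scheme of Chor, Fiat and Naor \cite{CFN}. Hardness for fixed query families of polynomial size is known from obfuscation \cite{KMUZ}, and for exponentially large families from one-way functions \cite{KMUW}. None of these families consists of marginals.

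On the algorithmic side, multiplicative weights \cite{HR,MWEM} controls maximum error in exponential time. Polynomial approximation \cite{TUV} uses time and sample size $d^{O(\sqrt k)}$. Ghazi et al.\ \cite{FPT} study fixed-parameter tractable cases of synthetic data generation. Nikolov \cite{Nikolov} attains the optimal pure-privacy sample complexity for $2$-way marginals efficiently. He points out that for orders three and above there is neither such an algorithm nor evidence against one. His remark concerns the complete workload, and our evidence concerns the version in which the workload is an input.

Our scores are variants of those used in fingerprinting codes \cite{Tardos,BUV,DSSUV}. Attributes that pick out arbitrary sets of groups also drive the information-theoretic lower bound of \cite{BUV}. Distributing keys according to a fingerprinting code comes from \cite{BN}, and repeating records to obtain the dependence on $\delta$ comes from \cite{SU}. Deriving a fast algorithm for a hard problem from group privacy has precedents in \cite{GH,KKM}.

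\section{Preliminaries}
\label{sec:prelims}
\subsection{Marginal Workloads and Mechanisms}
Records lie in $\cX=\bits^d$, and $\log$ is to base $2$. We write $x^S=\prod_{i\in S}x_i$. For a function $q$ on $\cX$ and a dataset $D\in\cX^n$, the average of $q$ over $D$ is denoted $q(D)$.

\begin{definition}[Marginals]
For $S\subseteq[d]$ with $|S|=k$ and $y\in\bits^S$, the \emph{$k$-way marginal query} $q_{S,y}$ is the indicator of $x_S=y$. The \emph{table} on $S$ consists of these $2^k$ queries. A \emph{workload} is a list of queries, with repetitions allowed.
\end{definition}

\begin{definition}[Mechanisms and Error]
A \emph{$(d,n,k,m)$-mechanism} is a randomized circuit. It receives $D\in\cX^n$ and a workload of at most $m$ $k$-way marginal queries, and returns an answer $a_q$ for each query $q$. Its size includes its input wires. It has \emph{average error} $\alpha$ if, on every input, the mean of $|a_q-q(D)|$ over the workload is at most $\alpha$ with probability at least $2/3$. \emph{Maximum error} is defined in the same way.
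\end{definition}

An algorithm that outputs a synthetic dataset, a relaxed dataset or any other efficiently evaluable summary gives a mechanism in this sense. A lower bound on average error is also a lower bound on root mean squared error and on maximum error.

\subsection{Differential Privacy}
Privacy is required for each fixed workload. Datasets are neighbors if one is obtained from the other by replacing a record.

\begin{definition}[\cite{DMNS,BS}]
Let $P$ and $Q$ range over the output distributions of a mechanism on pairs of neighbors. The mechanism is \emph{$(\epsilon,\delta)$-differentially private} if $P(E)\le e^\epsilon Q(E)+\delta$ for all events $E$. The case $\delta=0$ is called \emph{pure}. It is \emph{$\rho$-zCDP} if the R\'enyi divergence of each order $s>1$ between $P$ and $Q$ is at most $\rho s$.
\end{definition}

For $\epsilon\le1$ and $\delta\le1/2$, zCDP with a suitable $\rho=\Theta(\epsilon^2/\log(1/\delta))$ implies $(\epsilon,\delta)$-differential privacy \cite{BS}.

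\begin{lemma}[Group Privacy]
\label{lem:group}
Let $P$ and $Q$ be the output distributions on datasets that differ in $r$ records, and let $E$ be an event.
\begin{enumerate}
\item Under $(\epsilon,\delta)$-differential privacy, $P(E)\le e^{r\epsilon}(Q(E)+r\delta)$.
\item Under $\rho$-zCDP, $P(E)^2\le e^{2\rho r^2}Q(E)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part follows by applying the definition $r$ times. For the second, the R\'enyi divergence of order $2$ is at most $2\rho r^2$ by group privacy for zCDP \cite{BS}. Now apply Cauchy--Schwarz.
\end{proof}

Without a time limit, average error $\alpha$ is achievable on every workload with $n=O(\sqrt{d/\rho}/\alpha^2)$ under zCDP \cite{NTZ}, and with $n=O(d/(\epsilon\alpha^2))$ under pure privacy \cite{Nikolov}. The usual bound for maximum error has an additional factor $\log m$, which would hide our gaps. For workloads of near-linear size that factor can be reduced.

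\begin{proposition}
\label{prop:upper}
Let $\alpha\in(0,1)$ and let $d$ be sufficiently large. For any $m\le d\log^2d$ queries $q:\cX\to[0,1]$, there is a computationally unrestricted $\rho$-zCDP algorithm with maximum error $\alpha$ whenever $n\ge C\sqrt{d/\rho}\,(\log\log d)/\alpha^2$. Here $C$ is an absolute constant.
\end{proposition}
The proof is in Appendix~\ref{app:upper}.

\subsection{Hardness Assumptions}
\label{sec:assumptions}
An \emph{$\ell$-XOR sample} on $N$ variables with density $\Delta$ consists of $\Delta N$ pairs $(S_j,y_j)$. The $S_j$ are independent uniform $\ell$-subsets of $[N]$. In the \emph{null} case the $y_j$ are independent uniform signs. In the \emph{planted} case $y_j=v^{S_j}e_j$, where $v\in\bits^N$ is uniform and the signs $e_j$ independently equal $-1$ with probability $\eta$.

\begin{assumption}[$\mathrm{XOR}(\ell,\theta)$, for $\ell\ge3$ and $\theta>0$]
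\label{as:xor}
There are constants $\eta\in(0,1/2)$ and $\Delta_0$ with the following property. For all large $N$ and all integers $\Delta_0\le\Delta\le\log^2N$, no circuit of size $2^{N/\Delta^\theta}$ distinguishes the planted case from the null case with advantage $1/\log^2N$.
\end{assumption}

This is a near-exponential form of the sparse noisy parity assumption \cite{Feige,Alekhnovich}. It gets weaker as $\theta$ grows, and any constant $\theta$ gives us a gap under zCDP. The known refutation algorithms \cite{RRS} and sum-of-squares lower bounds \cite{KMOW} both point to a threshold at $\theta=2/(\ell-2)$.

For order three we need a version in which the equations follow a public block structure. In a \emph{tagged} sample, each variable $i$ has an independent uniform tag $t_i\in\bits^h$, which the distinguisher sees. Each triple $S_j=\{i_1,i_2,i_3\}$ is drawn independently with probability proportional to $w(t_{i_1}t_{i_2}t_{i_3})$, where the product is coordinatewise. The $y_j$ are generated as before.

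\begin{assumption}[$\mathrm{TaggedXOR}(\theta)$]
\label{as:tag}
The statement of $\mathrm{XOR}(3,\theta)$ holds for tagged samples, uniformly over $h\le\frac14\log N$ and $w:\bits^h\to(0,\infty)$.
\end{assumption}

The tags are independent of the planted assignment. Even so, this assumption is new, and we do not know how to derive it from Assumption~\ref{as:xor}. It is used only for $k=3$.

\begin{assumption}[$\mathrm{PRG}(\beta)$, for $0<\beta<1$]
\label{as:prg}
For some $\zeta>0$ and all large $\lambda$ there is a map $\bits^\lambda\to\bits^{\lceil\lambda^{1+\zeta}\rceil}$ in which each output depends on $O(1)$ inputs, such that no circuit of size $2^{\lambda^\beta}$ distinguishes its output on a uniform seed from a uniform string with advantage $2^{-\lambda^\beta}$.
\end{assumption}

Goldreich's generator, with a suitable predicate and expander, is conjectured to have this property for every $\beta<1$ \cite{Goldreich,AR}.

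\section{Encrypting a Fingerprint in a Workload}
\label{sec:fingerprint}
This section collects what the two attacks have in common. The dataset has $n'$ \emph{real} records, divided equally among $G$ groups. The other $n-n'$ records equal the \emph{blank} record $x_\circ=(-1,\dots,-1)$.

\paragraph{From Tables to Signed Queries}
Let $\phi_1,\dots,\phi_M:\cX\to[-1,1]$ each depend on $k$ specified attributes. We submit the $M$ corresponding tables and receive answers $a_{j,y}$. Let $u_j$ be the average of $\phi_j$ over the real records. We estimate it by the number $\hat u_j$ obtained by clipping
\[
\frac1{n'}\Big(n\sum_{y\in\bits^k}\phi_j(y)\,a_{j,y}-(n-n')\,\phi_j(x_\circ)\Big)
\]
to $[-1,1]$. If the answers have mean absolute error at most $\alpha$, then
\begin{equation}
\label{eq:decode}
\frac1M\sum_j|\hat u_j-u_j|\le 2^k\alpha\,\frac n{n'}.
\end{equation}
Later we will replace some real records by blanks. When we do, we keep the same formula for $\hat u_j$, with the same $n'$.

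\paragraph{From Accuracy to Correlation}
The \emph{fingerprint distribution} on $\bits^G$ draws $p$ uniformly from $[0,1]$, and then sets each coordinate to $+1$ independently with probability $p$. Query $j$ has a plaintext $z_j\in\bits^G$. Define
\[
\bar z_j=\frac1G\sum_gz_{j,g},\qquad
\sigma_{j,g}=z_{j,g}-\frac1{G+1}\sum_{g'\ne g}z_{j,g'},\qquad
\Gamma_g=\frac1M\sum_j\hat u_j\sigma_{j,g}.
\]
Under the fingerprint distribution, Laplace's rule of succession shows that $\sigma_{j,g}$ has mean zero given the other coordinates of $z_j$. Also $\E[z_{j,g}\bar z_j]=\E[\bar z_j^2]\ge\E[(2p-1)^2]=1/3$.

An \emph{instance} consists of the records, the queries and the plaintexts. It is \emph{$\kappa$-aligned} if $\frac1M\sum_ju_j\bar z_j\ge2\kappa$.

\begin{lemma}
\label{lem:complete}
Suppose that a mechanism has average error $\alpha\le2^{-k}\kappa n'/n$. On a $\kappa$-aligned instance, with probability at least $2/3$ some group has $\Gamma_g\ge\kappa/G$.
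\end{lemma}
\begin{proof}
By \eqref{eq:decode}, with probability at least $2/3$ we have $\frac1M\sum_j\hat u_j\bar z_j\ge\kappa$. Since $\sum_g\sigma_{j,g}=\frac{2G}{G+1}\bar z_j$, this gives $\sum_g\Gamma_g\ge\kappa$.
\end{proof}

\begin{definition}
Fix $g$ and $J\subseteq[M]$. Group $g$ is \emph{hidden on $J$} if, conditioned on the mechanism's input and on the plaintexts of the other groups, the variables $\sigma_{j,g}$ for $j\in J$ are independent with mean zero.
\end{definition}

\begin{lemma}
\label{lem:sound}
If group $g$ is hidden on $J$, then for each fixed $J'\subseteq J$ and each $\xi>0$,
\[
\Pr\Big[\sum_{j\in J'}\hat u_j\sigma_{j,g}\ge\xi M\Big]\le e^{-\xi^2M/2}.
\]
\end{lemma}
\begin{proof}
Condition also on the mechanism's coins, which fixes $\hat u$. The summands are independent and centered, and each lies in an interval of length at most $2$. Apply Hoeffding's inequality.
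\end{proof}

\paragraph{From Ciphertexts to Attributes}
We reserve $2^G$ \emph{selector attributes}, one for each $c\in\bits^G$. A member of group $g$ has $x_c=c_g$. By reading the single attribute $x_c$, a query hands each group its own bit of the ciphertext $c$. The selectors fit within $d/2$ attributes as long as $G\le\log d-1$.

\section{The Erase-and-Repeat Attack}
\label{sec:zcdp}
Give group $g$ a uniform key $v_g\in\bits^N$, stored in $N$ attributes. For each $j$, draw an $\ell$-set $S_j$, a plaintext $z_j$ and noise signs $e_{j,g}$ of rate $\eta$, all independently. Set
\begin{equation}
\label{eq:xor}
c_{j,g}=z_{j,g}\cdot v_g^{S_j}e_{j,g},\qquad \phi_j(x)=x_{c_j}\cdot x^{S_j}.
\end{equation}
Then $\phi_j$ reads $\ell+1$ attributes, and on group $g$ it equals $z_{j,g}e_{j,g}$.

By Lemma~\ref{lem:complete}, accurate answers are correlated with the plaintext of some group $g$. If we erase that group from the dataset, Lemma~\ref{lem:group} says that the correlation still appears with some small probability. Algorithm~\ref{alg:erase} reruns the mechanism until it does. The algorithm never uses $v_g$. It would almost never accept if the bits $v_g^{S_j}e_{j,g}$ were replaced by uniform signs, so it is a distinguisher for noisy XOR.

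\begin{algorithm}[h]
\caption{Erase and Repeat}
\label{alg:erase}
\begin{algorithmic}
\STATE {\bfseries Input:} A mechanism $\cA$, a group $g$, the records of the other groups, queries $\phi_j$, plaintexts $z_j$, and parameters $B,\kappa$.
\STATE Form the dataset $D^{-g}$, with blanks in place of the records of group $g$.
\FOR{$\lceil9G^2e^B\rceil$ independent repetitions}
\STATE Run $\cA$ on $D^{-g}$ and the tables of $\phi_1,\dots,\phi_M$. Accept if $\Gamma_g\ge\kappa/G$.
\ENDFOR
\STATE Reject.
\end{algorithmic}
\end{algorithm}

At order three there is no room for a selector attribute. Instead we sample triples until the keys happen to evaluate to the desired noisy plaintext. The keys of the other groups then act as public tags.

\begin{theorem}
\label{thm:zcdp}
Either let $k\ge4$ and assume $\mathrm{XOR}(k-1,\theta)$, or let $k=3$ and assume $\mathrm{TaggedXOR}(\theta)$. There are constants $c,C>0$ such that the following holds for all large $d$. Let $n\ge\log d$ and $Cd\le m\le d(\log d)^{2/(1+\theta)}$. Let $\cA$ be a $(d,n,k,m)$-mechanism of size at most $2^{d/\log^3d}$ with average error $\alpha$.
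\begin{enumerate}
\item If $\cA$ is $\rho$-zCDP with $0<\rho\le1$, then $\displaystyle\alpha\ge c\min\Big\{1,\frac{\sqrt m}{\sqrt\rho\,n}\Big\}$.
\item If $\cA$ is $(\epsilon,0)$-differentially private with $0<\epsilon\le1$, then $\displaystyle\alpha\ge c\min\Big\{1,\frac{d\,(m/d)^{(1-\theta)/2}}{\epsilon n}\Big\}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:zcdp}.

To see the separation, take the largest allowed $m$ and let $n=\lceil\sqrt{m/\rho}\rceil$. Every efficient zCDP mechanism then has average error $\Omega(1)$, while Proposition~\ref{prop:upper} gives maximum error $o(1)$. With the conjectured values of $\theta$, efficient mechanisms for $4$-way marginals need $\sqrt{d/\rho}\,(\log d)^{1/3-o(1)}$ records to reach vanishing error. For order $k\ge4$ the exponent is $1-2/(k-1)-o(1)$.

\section{The Key-Naming Attack}
\label{sec:approx}
The preceding attack relies on events whose probability is far below any usual $\delta$. Its instance is also unsuitable for approximate privacy, since a key shared by $O(\log(1/\delta)/\epsilon)$ people can simply be published. We therefore give each group many short keys, and give each key to a random subset of the group. About half of the keys go to nobody. We call these \emph{absent}.

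The keys of a group occupy $t$ banks of $L$ \emph{slots} each. Query $j$ has a tuple $A_j\in[L]^t$ that selects one slot from each bank, and decrypting it requires all $t$ keys. An efficient mechanism cannot correlate with a plaintext that is protected by an absent key. Its answers therefore point to slots whose keys are present, and Algorithm~\ref{alg:name} lists them. We use $t$ keys per query so that the list is long: covering a $1/G$ fraction of the tuples takes about a $G^{-1/t}$ fraction of some bank.

\begin{algorithm}[h]
\caption{Name Keys}
\label{alg:name}
\begin{algorithmic}
\STATE {\bfseries Input:} A group $g$, estimates $\hat u_j$, plaintexts $z_j$, tuples $A_j$, and a threshold $\tau$.
\STATE Set $w_j=\hat u_j\sigma_{j,g}$ and $J_0=[M]$.
\FOR{$l=1$ to $t$}
\STATE Let $U_l$ be the set of $s\in[L]$ with $\sum_{j\in J_{l-1}:\,A_j(l)=s}w_j>\tau M/L$.
\STATE Let $J_l=\{j\in J_{l-1}:A_j(l)\in U_l\}$.
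\ENDFOR
\STATE Name the slots $\{(l,s):l\in[t],\ s\in U_l\}$.
\end{algorithmic}
\end{algorithm}

A long list of mostly present slots identifies a member of the group. To show this we use the following distribution of key holders and the associated score.

\begin{lemma}
\label{lem:holders}
For every $n_0\ge1$ there are a random set $H\subseteq[n_0]$ and scores $\psi_i(H)$, $i\in[n_0]$, with these properties.
\begin{enumerate}
\item The probability $\Pr[i\in H]$ is the same for all $i$ and is at least $1/6$.
\item $\sum_i\psi_i(H)$ equals $1$ if $H\neq\emptyset$ and $-1$ if $H=\emptyset$.
\item Given $H\setminus\{i\}$, the score $\psi_i(H)$ has mean zero, variance at most $4$, and absolute value at most $2\sqrt{n_0}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $P_0=1/2$ and $P_h=(\sqrt h-\sqrt{h-1})/(2\sqrt{n_0})$ for $1\le h\le n_0$. Draw $|H|$ from $P$, and let $H$ be a uniform set of that size. Write $T_h=\sum_{h'>h}P_{h'}=(1-\sqrt{h/n_0})/2$. Then
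\[
\Pr[i\in H]=\frac1{n_0}\sum_{h=0}^{n_0-1}T_h\ge\frac12\int_0^1(1-\sqrt x)\,dx=\frac16.
\]
With $h=|H\setminus\{i\}|$, define
\[
\psi_i(H)=\frac{T_h}{(h+1)P_{h+1}}\quad\text{if }i\in H,\qquad
\psi_i(H)=-\frac{T_h}{(n_0-h)P_h}\quad\text{if }i\notin H.
\]
If $|H|=h\ge1$, the scores sum to $(T_{h-1}-T_h)/P_h=1$. If $H=\emptyset$, they sum to $-T_0/P_0=-1$.

Given $H\setminus\{i\}$ of size $h$, the odds that $i\in H$ are $(h+1)P_{h+1}$ to $(n_0-h)P_h$. Hence the conditional mean is zero. The positive value is at most $2\sqrt{n_0/(h+1)}$. Since $T_h/(n_0-h)\le1/(2n_0)$, the negative value has magnitude at most $2\sqrt{(h+1)/n_0}$. The variance of a centered two-valued variable is the product of the two magnitudes, which is at most $4$.
\end{proof}

\begin{theorem}
\label{thm:approx}
Assume $\mathrm{PRG}(\beta)$ and let $\gamma>0$. There are constants $k$ and $c>0$ such that the following holds for every constant $b$ and all large $d$. Let $m=\lfloor d\log^2d\rfloor$, $n\ge\log d$, $0<\epsilon\le1$ and $d^{-b}\le\delta\le n^{-2}$. If an $(\epsilon,\delta)$-differentially private $(d,n,k,m)$-mechanism of size at most $d^b$ has average error $\alpha$, then
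\[
\alpha\ge c\min\Big\{1,\ \frac{\sqrt{d\log(1/\delta)}}{\epsilon n}\,(\log d)^{1-\frac1{2\beta}-\gamma}\Big\}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:approx}.

The exponent is positive when $\beta>1/2$ and $\gamma$ is small. Without a time limit, $O(\sqrt{d\log(1/\delta)}/\epsilon)$ records suffice for constant average error, and a further factor of $\log\log d$ suffices for constant maximum error. The theorem thus gives a gap in both measures. Its range includes the choice $\delta=n^{-2}$ made in the experiments of \cite{RAP}.

\section{Conclusion}
Under the assumptions of Section~\ref{sec:assumptions}, no efficient mechanism matches the accuracy of exact projection on all workloads of constant-order marginals, whatever form its output takes. Our gaps stay below $\log d$ because the name of a constant-order query holds only $O(\log d)$ bits, and we spend one bit on each group. The main open question is whether the true gap is polynomial in $d$. It is also open whether there is a gap for the complete workload, and whether there is one at $k=3$ under a standard assumption or under approximate privacy.

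\appendix

\section{Proof of Theorem \ref{thm:zcdp}}
\label{app:zcdp}
The distinguishers in this appendix and the next use auxiliary random variables that are independent of their challenge. By averaging, these can be fixed without reducing the advantage. We therefore need not sample them efficiently. Attributes that a construction does not use are set to $-1$.

\begin{proof}
\emph{Parameters.} Let $\eta$ and $\Delta_0$ come from the assumption, and fix a rational $0<\kappa\le(1-2\eta)/8$. Set
\[
N=\lfloor d/2\rfloor,\quad \Delta=\Big\lfloor\frac m{2^{k+4}d}\Big\rfloor,\quad M=\Delta N,\quad
G=\big\lceil(3\Delta)^{(1+\theta)/2}\big\rceil,\quad B=\frac{\kappa^2M}{4G^2}.
\]
Choose $C$ so that $\Delta\ge\max\{1,\Delta_0\}$. Then $2^kM\le m$ and $M=\Theta(m)$. We have $3\Delta\le m/(32d)$, so the upper bound on $m$ gives $G\le\frac15\log d+1\le\frac14\log N$. It follows that
\begin{equation}
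\label{eq:params}
\max\{3\Delta,(3\Delta)^\theta\}\le G^2\le\log^2N,\qquad
\frac{\kappa^2N}{4\log^2N}\le B\le\frac N{12(3\Delta)^\theta}.
\end{equation}

Let $n_*=\lfloor\sqrt{B/(2\rho)}\rfloor$ in part 1, and $n_*=\lfloor B/\epsilon\rfloor$ in part 2. Each group consists of $n_0=\min\{n_*,\lfloor n/G\rfloor\}\ge1$ identical records. Thus $n'=Gn_0\ge\frac12\min\{n,Gn_*\}$. In part 1 we have $Gn_*=\Theta(\sqrt{m/\rho})$. In part 2 we have $Gn_*=\Theta(d(m/d)^{(1-\theta)/2}/\epsilon)$. It is therefore enough to derive a contradiction from
\begin{equation}
\label{eq:suppose}
\alpha\le2^{-k}\kappa n'/n.
\end{equation}

\emph{Behavior of Algorithm~\ref{alg:erase}.} We establish three facts.

(a) \emph{If a random instance is $\kappa$-aligned with probability at least $0.9$, then for some fixed $g$ the algorithm accepts with probability at least $0.8/G$.} Fix an aligned instance. By Lemma~\ref{lem:complete} and \eqref{eq:suppose}, there is a group $g$ for which the event $\Gamma_g\ge\kappa/G$ has probability at least $2/(3G)$ on $D$. The datasets $D$ and $D^{-g}$ differ in at most $n_*$ records. By Lemma~\ref{lem:group}, in either part of the theorem the event has probability at least $4e^{-B}/(9G^2)$ on $D^{-g}$. The algorithm run with this $g$ therefore accepts with probability at least $1-e^{-4}$. One value of $g$ serves for a set of instances of probability at least $0.9/G$, and (a) follows.

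(b) \emph{If $g$ is hidden on $[M]$ when the mechanism is run on $D^{-g}$, then the algorithm accepts with probability at most $10G^2e^{-B}$.} By Lemma~\ref{lem:sound}, each repetition accepts with probability at most $e^{-\kappa^2M/(2G^2)}=e^{-2B}$. Take a union bound.

(c) \emph{The algorithm, together with $\poly(d)$ preprocessing, has size at most $2^{N/(3\Delta)^\theta}$.} Its size is $e^B\cdot2^{O(d/\log^3d)}$, so this follows from \eqref{eq:params}.

We now use the algorithm to distinguish samples of density $3\Delta$.

\emph{The case $k\ge4$.} Use the instance \eqref{eq:xor} with $\ell=k-1$. It occupies $2^G+N\le d$ attributes. Here $u_j=\frac1G\sum_gz_{j,g}e_{j,g}$. The products $u_j\bar z_j$ are independent, lie in $[-1,1]$, and have mean at least $(1-2\eta)/3\ge8\kappa/3$. Hence the instance is aligned with probability $1-o(1)$. Let $g$ be the group given by (a).

Given a challenge, keep its first $M$ pairs $(S_j,y_j)$. Sample all the plaintexts, and sample the keys and noise of the groups other than $g$. Compute their ciphertext bits by \eqref{eq:xor}, and set $c_{j,g}=z_{j,g}y_j$. Run Algorithm~\ref{alg:erase}.

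In the planted case its input has exactly the distribution just analyzed. In the null case the bits $c_{j,g}$ are uniform and independent of the plaintexts and of the rest of the mechanism's input. So $g$ is hidden on $[M]$. The advantage is at least $0.8/G-10G^2e^{-B}>1/\log^2N$. By (c), this contradicts $\mathrm{XOR}(k-1,\theta)$.

\emph{The case $k=3$.} The record of group $g$ is now just its uniform key $v_g\in\bits^N$. A \emph{trial} independently draws a uniform triple $S$, a plaintext $z$ from the fingerprint distribution, and noise signs $e_1,\dots,e_G$. It \emph{matches} group $g$ if $v_g^Se_g=z_g$. We take the first $M$ trials that match every group, and let $\phi_j(x)=x^{S_j}$. Again $u_j=\frac1G\sum_gz_{j,g}e_{j,g}$.

For $\emptyset\ne I\subseteq[G]$, put $b_I=\E_S\prod_{g\in I}v_g^S$. Over the choice of keys, $\E[b_I^2]=\binom N3^{-1}$. Since $2^G\le N^{1/4}$, Markov's inequality gives $\sum_I|b_I|\le N^{-1/8}$ with probability $1-O(1/N)$. For such keys, Fourier inversion shows that for every $p\in\bits^G$,
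\begin{equation}
\label{eq:flat}
\Pr_S\big[(v_g^S)_{g\in[G]}=p\big]=2^{-G}(1\pm N^{-1/8}).
\end{equation}
Conditioning on a full match therefore changes the probability of each pair $(z,e)$ by a factor $1\pm o(1)$. Given such keys, the products $u_j\bar z_j$ are independent with mean at least $8\kappa/3-o(1)$. The instance is again aligned with probability $1-o(1)$. Let $g$ be the group given by (a).

Apply the tagged assumption with $h=G-1$ and $w(p)=\Pr[(z_{g'}e_{g'})_{g'\ne g}=p]$, which is positive. Interpret the tags as the keys of the other groups, so that $t_i=(v_{g',i})_{g'\ne g}$. Each of the $3M$ challenge triples then has the law of $S$ in a trial conditioned on matching all groups other than $g$.

For each challenge pair $(S_j,y_j)$, sample $z_j$ from its conditional law in such a trial, given $S=S_j$. This law depends only on the product of the three tags. The auxiliary randomness can thus contain one sample for each $j$ and each of the $2^{G-1}$ possible products. Keep $j$ if $y_j=z_{j,g}$. Run Algorithm~\ref{alg:erase} on the first $M$ kept indices, and reject if there are fewer than $M$.

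In the planted case, an index is kept exactly when its trial also matches $g$. By \eqref{eq:flat} this has probability $1/2\pm o(1)$, outside an event of probability $O(1/N)$ over the keys. So the algorithm's input is within statistical distance $O(1/N)$ of the one analyzed in (a).

In the null case, each index is kept with probability $1/2$, independently of all triples and plaintexts. Matching the other groups does not involve $z_{j,g}$. Given the tags, the triples and the other plaintext coordinates, the kept bits $z_{j,g}$ are therefore independent and have their conditional laws under the fingerprint distribution. The mechanism does not receive the $y_j$, so $g$ is hidden on $[M]$. The advantage is at least $0.8/G-O(1/N)-10G^2e^{-B}>1/\log^2N$. By (c), this contradicts $\mathrm{TaggedXOR}(\theta)$.
\end{proof}

\section{Proof of Theorem \ref{thm:approx}}
\label{app:approx}
\begin{proof}
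\emph{Parameters.} Set
\begin{gather*}
t=\max\{3,\lceil1/\gamma\rceil\},\qquad G=\lfloor\log d\rfloor-1,\qquad
\lambda=\big\lceil(\log d)^{1/\beta+\gamma}\big\rceil,\qquad L=\Big\lfloor\frac d{2t(\lambda+1)}\Big\rfloor,\\
\kappa=\frac{6^{-t}}8,\qquad \tau=\frac\kappa{2tG},\qquad f=(\tau/4)^{1/t},\qquad
K=\lceil fL\rceil,\qquad M=\Big\lceil\frac{64t^3L}{(\tau f)^2}\Big\rceil.
\end{gather*}
Composing generators from the assumption a constant number of times gives $F:\bits^\lambda\to\bits^{\lambda^3}$ with constant locality $\ell$. Because $\lambda^\beta=\omega(\log d)$, circuits of size $\poly(d)$ distinguish its output from uniform with advantage $d^{-\omega(1)}$. Let $k=1+t(\ell+1)$. We have $M=O(LG^{8/3})$ and $\lambda\ge\log d$. Hence $2M/L\le\lambda^3$ and $2^kM\le m$ for large $d$.

Each group has $n_0$ users, and each user contributes $r$ identical records. Put
\[
n_*=\Big\lfloor\sqrt{\frac K{36\ln(1/\delta)}}\Big\rfloor,\qquad r_*=\Big\lfloor\frac{\ln(1/\delta)}{4\epsilon}\Big\rfloor.
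\]
Both are at least $1$ for large $d$. Take $r=\min\{r_*,\lfloor n/G\rfloor\}$ and $n_0=\min\{n_*,\lfloor n/(Gr)\rfloor\}$. Then $n'=Gn_0r$ lies between $\frac12\min\{n,Gn_*r_*\}$ and $n$. Since $K=\Theta(G^{-1/t}d/\lambda)$,
\[
Gn_*r_*=\Omega\Big(\frac{\sqrt{d\log(1/\delta)}}\epsilon\,(\log d)^{1-\frac1{2\beta}-\gamma}\Big).
\]
As before, it is enough to derive a contradiction from $\alpha\le2^{-k}\kappa n'/n$.

\emph{The tuples.} A \emph{box} is a set $U_1\times\dots\times U_t\subseteq[L]^t$. Fix $A_1,\dots,A_M\in[L]^t$ such that
\begin{enumerate}
\item[(i)] every slot occurs in at most $2M/L$ tuples, and
\item[(ii)] every box contains $A_j$ for at most $\big(L^{-t}\prod_l|U_l|+\tau/4\big)M$ indices $j$.
\end{enumerate}
Independent uniform tuples violate (i) with probability at most $tLe^{-M/(3L)}$, and (ii) with probability at most $2^{tL}e^{-\tau^2M/8}$. Both bounds are $o(1)$, the first because $M/L\ge G^2$. So such tuples exist. Let $\pi(j,l)$ be the rank of $j$ among the indices whose tuples use slot $(l,A_j(l))$. By (i), $\pi(j,l)\le\lambda^3$.

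\emph{The instance.} For each group $g$ and slot $s\in[t]\times[L]$, independently draw a uniform key $v_{g,s}\in\bits^\lambda$ and a set of holders $H_{g,s}\subseteq[n_0]$ as in Lemma~\ref{lem:holders}. The record of user $(g,i)$ has the selector attributes of group $g$. It also has a flag and a $\lambda$-bit field for each slot $s$. If $i\in H_{g,s}$, the flag is $+1$ and the field is $v_{g,s}$. Otherwise all $\lambda+1$ of these attributes are $-1$. This uses $2^G+tL(\lambda+1)\le d$ attributes.

Draw independent plaintexts $z_j$ from the fingerprint distribution, and set
\[
c_{j,g}=z_{j,g}\prod_{l=1}^tF\big(v_{g,(l,A_j(l))}\big)_{\pi(j,l)}.
\]
The query $\phi_j(x)$ is $0$ unless all $t$ flags selected by $A_j$ are $+1$. In that case it is $x_{c_j}$ times the same product of $t$ generator outputs, computed from the fields of $x$. It reads at most $k$ attributes, and we extend these to exactly $k$ by a fixed rule. On user $(g,i)$ it equals $z_{j,g}$ if the user holds all $t$ keys, and $0$ otherwise. The workload does not depend on the sets of holders.

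We run the mechanism once, and then run Algorithm~\ref{alg:name} for every group.

\emph{Step 1: some group has many named slots.} The holders are independent across slots and independent of the plaintexts. Hence $\E[u_j\bar z_j]\ge6^{-t}/3=8\kappa/3$. Two of these products are independent when their tuples share no slot. By (i), their average has variance at most $2t/L$. The instance is thus aligned with probability $1-o(1)$. By Lemma~\ref{lem:complete}, with probability at least $2/3-o(1)$ some group has $\Gamma_g\ge\kappa/G=2t\tau$.

Consider such a group. Passing from $J_{l-1}$ to $J_l$ discards at most $L$ partial sums of the $w_j$, each at most $\tau M/L$. Therefore $\sum_{j\in J_t}w_j\ge t\tau M$. As $|w_j|\le2$, we get $|J_t|\ge\tau M/2$. The set $J_t$ indexes the tuples in $U_1\times\dots\times U_t$, so (ii) gives $\prod_l(|U_l|/L)\ge\tau/4$. Some $U_l$ then has size at least $fL$, and at least $K$ slots are named.

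\emph{Step 2: few named slots are absent.} Fix a group $g$, and condition on all the sets of holders. Let $E_g$ be the event that more than $K/4$ of the slots named for $g$ have $H_{g,s}=\emptyset$. We claim that $\Pr[E_g]\le d^{-\omega(1)}$.

Consider an ideal experiment in which $F(v_{g,s})$ is replaced by an independent uniform string for every absent slot $s$ of $g$. These keys occur in no record, and the rest of the experiment uses them only through $F(v_{g,s})$. The experiment, including the test for $E_g$, has size $\poly(d)$. By a hybrid argument over at most $tL$ keys, the replacement changes $\Pr[E_g]$ by $d^{-\omega(1)}$.

Let $J$ index the tuples that use an absent slot of $g$. In the ideal experiment, each $c_{j,g}$ with $j\in J$ has a uniform factor that is used nowhere else. Thus $g$ is hidden on $J$. If $E_g$ occurs, then in some bank $l$ the set $W\subseteq U_l$ of absent named slots has $|W|>fL/(4t)$. All tuples in the box $U_1\times\dots\times U_{l-1}\times W\times[L]^{t-l}$ have their indices in $J$. By the definition of $U_l$, their weights $w_j$ sum to more than $\xi M$, where $\xi=\tau f/(4t)$.

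Apply Lemma~\ref{lem:sound} to every box whose tuples all have their indices in $J$. Since $\xi^2M/2\ge2tL$, the ideal probability of $E_g$ is at most $2^{tL}e^{-2tL}\le e^{-L}$. This proves the claim.

\emph{Step 3: some user has a high score.} Let $V_g$ consist of the first $K$ slots named for $g$, or be empty if fewer are named. Define
\[
Y_{g,i}=\sum_{s\in V_g}\psi_i(H_{g,s}).
\]
By Steps 1 and 2, with probability at least $1/2$ some group has $|V_g|=K$ with at most $K/4$ absent slots in $V_g$. For that group, Lemma~\ref{lem:holders} gives $\sum_iY_{g,i}\ge K/2$. There is therefore a fixed user $(g,i)$ with
\begin{equation}
\label{eq:in}
\Pr\Big[Y_{g,i}\ge\frac K{2n_0}\Big]\ge\frac1{2Gn_0}.
\end{equation}

\emph{Step 4: privacy is violated.} Repeat the experiment with the $r$ records of this user replaced by blanks. Continue to compute $Y_{g,i}$ from the original sets of holders. Condition on the keys, the plaintexts, the mechanism's coins and the holdings of all other users. This fixes the mechanism's input and output, and hence $V_g$.

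By Lemma~\ref{lem:holders}, $Y_{g,i}$ is now a sum of at most $K$ independent centered variables. Each has variance at most $4$ and magnitude at most $2\sqrt{n_0}$. Bernstein's inequality with $y=K/(2n_0)$ gives
\begin{equation}
\label{eq:out}
\Pr[Y_{g,i}\ge y]\le\exp\Big(-\frac{y^2}{8K+\frac43\sqrt{n_0}\,y}\Big)\le\exp\Big(-\frac K{36n_0^2}\Big)\le\delta.
\end{equation}

For a fixed instance, $Y_{g,i}\ge y$ is an event about the mechanism's output. Apply Lemma~\ref{lem:group} to it and average over instances. Using \eqref{eq:in}, \eqref{eq:out} and $e^{r\epsilon}\le\delta^{-1/4}$, we obtain
\[
\frac1{2Gn_0}\le e^{r\epsilon}(\delta+r\delta)\le2r\delta^{3/4}.
\]
So $1\le4n\delta^{3/4}\le4/\sqrt n$. This is false for large $d$, because $n\ge\log d$.
\end{proof}

\section{Proof of Proposition \ref{prop:upper}}
\label{app:upper}
We run multiplicative weights with the exponential mechanism, in the manner of \cite{MWEM}. We ask it to be accurate on only most queries, and then repair the rest. We use the facts that zCDP parameters add under composition, and that pure $\epsilon$-privacy implies $(\epsilon^2/2)$-zCDP \cite{BS}.

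\begin{proof}
By repeating queries we may assume $m\ge d$. Let $Q^\pm$ list the $m$ queries and their negations. Put $T=\lceil3200d/\alpha^2\rceil$ and $\xi=n\sqrt{\rho/(4T)}$. Let $h_1$ be the uniform distribution on $\cX$, and write $q(h)$ for the mean of $q$ under $h$.

In round $i=1,\dots,T$, sample $q_i\in Q^\pm$ with probability proportional to $\exp(\xi(q(D)-q(h_i)))$. Then set $h_{i+1}(x)\propto h_i(x)\exp(\sqrt{2d/T}\,q_i(x))$. Each round is $(2\xi/n)$-differentially private, so the $T$ rounds together are $(\rho/2)$-zCDP. The regret bound for multiplicative weights gives
\[
\sum_{i=1}^T\big(q_i(D)-q_i(h_i)\big)\le\sqrt{2Td}.
\]

Define
\[
\Phi(h)=\frac1\xi\ln\Big(\frac1{2m}\sum_{q\in Q^\pm}e^{\xi(q(D)-q(h))}\Big).
\]
This function is convex, and it is nonnegative by Jensen's inequality. Given the past, the expectation of $q_i(D)-q_i(h_i)$ equals $\Phi(h_i)$ plus $1/\xi$ times the relative entropy of the sampling distribution from uniform. It is thus at least $\Phi(h_i)$. The average $\bar h$ of $h_1,\dots,h_T$ therefore satisfies $\E\,\Phi(\bar h)\le\sqrt{2d/T}\le\alpha/40$.

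With probability at least $0.9$ we have $\Phi(\bar h)\le\alpha/4$. In that case at most $2me^{-\xi\alpha/4}$ queries have $|q(D)-q(\bar h)|>\alpha/2$. The hypothesis on $n$ gives $\xi\alpha=\Omega(C\log\log d)$. For large $C$, the number of such queries is at most $s=\lceil d/\log^2d\rceil$.

Now perform $s$ repairs. In each, use the exponential mechanism to select a query not yet repaired, with score $|q(D)-q(\bar h)|$, and answer it with Gaussian noise. Give each selection and each answer a zCDP budget of $\rho/(4s)$. Answer all other queries from $\bar h$. The total privacy cost is $\rho$.

With probability at least $0.9$, every selected score is within $O(\sqrt{s/\rho}\,\log d/n)$ of the best available score, and every noise value obeys the same bound. For large $C$ this bound is at most $\alpha/2$. Suppose an unrepaired query still had error above $\alpha$. Then all $s$ selected queries had scores above $\alpha/2$, which makes $s+1$ queries with error above $\alpha/2$ under $\bar h$. This is a contradiction. The maximum error is therefore at most $\alpha$ with probability at least $0.8$.
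\end{proof}

\end{document}
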